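\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cp}{\{0,1\}^\infty}
\newcommand{\fs}{\{0,1\}^{*}}
\newcommand{\M}{\mathcal M^O_{\mathrm{refl}}}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}

\title{Reflective Solomonoff Induction and Incomplete Models:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

A Bayesian predictor learns any source that it multiplicatively dominates.
Solomonoff's theorem \cite{Solomonoff} makes this quantitative: the expected
total squared error of the universal mixture is bounded in terms of the length
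of a program for the source. The theorem requires a program for the whole
source, and partial regularities are more delicate. The normalized mixture does
learn computable deterministic patterns on selected bits \cite{LHG}, but the
error bounds of Bauwens and Kuznetsov \cite{BK} for general patterns are
exponential in the program length.

Reflective oracles \cite{FTC} lead to a variant of Solomonoff induction in which
a hypothesis can consult the predictor that dominates it \cite{FST,LTF,WHLT}.
Kusum \cite[Theorem~2.6]{Kusum} recently proved that this predictor, $\xi^O$,
satisfies Solomonoff's bound for incomplete models. Suppose that a program
assigns an interval to each history, and that the next-bit probability of the
source always lies in that interval. Then the expected sum of squared distances
from the forecasts to the intervals is at most $\frac12\ln2$ times the length of
the program, plus a constant. The source itself may be uncomputable.

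We give a simpler proof of this theorem, with the same hypotheses and the same
bound. Kusum compares $\xi^O$ with the hypothesis that projects each forecast
onto the interval. The advantage of that hypothesis is a difference of two
Kullback--Leibler divergences, which is bounded by means of a three-point
identity, a case analysis of its sign, and Pinsker's inequality. Since the
projection can assign probability zero, absolute continuity and the endpoints
need separate arguments.

We keep Kusum's idea of comparing $\xi^O$ with a revision of itself, but use a
different revision: we multiply the odds of the forecast by $e^{4s}$, where $s$
is its signed distance to the interval. The revised forecast need not lie in the
interval. What matters is that its log-likelihood ratio is bounded below, for
each outcome, by a polynomial in $s$. Dominance then gives one inequality that
holds on every sequence, and the theorem is its expectation. No divergences or
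endpoint cases arise, and we do not need the predictor-relative reducibility and
complexity developed in \cite{Kusum}. The only analytic ingredient is
Hoeffding's lemma for one coin \cite{Hoeffding}, the dual form of the binary
Pinsker inequality, whose two-line proof we include.

This use of Hoeffding's lemma comes from defensive forecasting. Vovk
\cite[Lemma~2 and Theorem~1]{Vovk} uses the same exponential bet to construct a
forecaster that competes, in square loss, with experts whose advice depends
continuously on its forecast. Betting against forecasts that violate a convex
model is the method of Kosoy \cite{Kosoy}, and Appel and Kosoy \cite{AK} obtain
quantitative bounds by such bets. Those papers design a forecaster to resist the
bets. Here we observe that Vovk's bet, once normalized, is a hypothesis that
$\xi^O$ already dominates.

After fixing notation, we give the complete proof in
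Sections~\ref{sec:tilt} and~\ref{sec:main}. Nothing after that is needed for it.
Section~\ref{sec:cor} recovers Kusum's results on selected bits and
unbiasedness. Section~\ref{sec:present} shows, by a separate argument, that the
representation theorem of \cite{Kusum} holds without modifying the predictor,
which answers two questions left open there. The appendix applies our proof to
finite horizons and removes a logarithmic term from the known bound.

\subsection{Preliminaries and Notation}

\textit{Sequences and Measures.} We follow the conventions of \cite{Kusum}. For
$\alpha\in\cp$, put $\alpha_{i:j}=\alpha_i\cdots\alpha_j$ and
$\alpha_{<t}=\alpha_{1:t-1}$. A measure always means a Borel probability measure
on $\cp$. The probability of beginning with $\sigma\in\fs$ is $\mu(\sigma)$, and
if it is positive then $\mu(\tau|\sigma)=\mu(\sigma\tau)/\mu(\sigma)$.

\medskip
\textit{Kolmogorov Complexity.} We write $K$ for prefix complexity. The one
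property we use is that $K(f(x))\leq K(x)+O(1)$ for each computable map $f$.

\medskip
\textit{Reflective Oracles.} Machines have access to fair random bits and to a
randomized oracle $O$, which answers queries $(T,\sigma,x)$ with a bit. Here $T$
is a machine, $\sigma$ is a string, and $x\in[0,1]$ is rational. Let
$\lambda^O_T(a|\sigma)$ be the probability that $T$ outputs $a$ on input
$\sigma$. We fix an oracle that is \emph{reflective}: there are numbers
$q_{T,\sigma}$ with
\begin{equation}\label{eq:reflective}
\lambda^O_T(1|\sigma)\leq q_{T,\sigma}\leq1-\lambda^O_T(0|\sigma)
\end{equation}
such that the answer is $1$ if $x<q_{T,\sigma}$ and $0$ if $x>q_{T,\sigma}$. At
equality the answer may be random.

\medskip
\textit{Estimation.} A program \emph{estimates} a real function $f$ on strings
if, given $(\sigma,k)$ and access to $O$, it almost surely returns a rational
within $2^{-k}$ of $f(\sigma)$. Different runs may return different rationals.
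Binary search estimates $q_{T,\sigma}$, uniformly in $T$, because the answer $1$
certifies $x\leq q_{T,\sigma}$ and the answer $0$ certifies
$x\geq q_{T,\sigma}$. From programs estimating given functions, we can compute
programs estimating their sums, differences, products, maxima, exponentials, and
quotients with nonzero denominator.

\section{Reflective Prediction and Tilted Hypotheses}

We recall the definition of the predictor, prove an inequality that it satisfies
on every sequence, and deduce the theorem.

\subsection{The reflective predictor}

Enumerate the machines effectively as $(T_e)_{e\in\mathbb N}$, and let $\mu_e$
be the measure that follows the history $\sigma$ by a $1$ with probability
$q_{T_e,\sigma}$. The reflective class is $\M=\{\mu_e:e\in\mathbb N\}$, and its
members have complexity $K(\nu)=\min\{K(e):\mu_e=\nu\}$. The predictor of
\cite[Section~2.1]{Kusum}, obtained from the construction in
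\cite[Theorem~20]{WHLT}, is a measure $\xi^O\in\M$ satisfying
\begin{equation}\label{eq:dominance}
\xi^O(\sigma)\geq2^{-K(\nu)}\nu(\sigma)
\qquad(\nu\in\M,\ \sigma\in\fs).
\end{equation}
Our arguments apply to any member of $\M$ with this property. Taking $\nu$ to be
the fair coin shows that $\xi^O(\sigma)>0$ for all $\sigma$. The forecast
\[
p(\sigma)=\xi^O(1|\sigma)
\]
therefore equals $q_{T,\sigma}$ for a fixed machine $T$, so a fixed program
estimates it.

\subsection{Tilting the forecasts}\label{sec:tilt}

We first recall how to toss a coin whose bias can be estimated. This is standard
(see \cite[Theorem~9]{WHLT}).

\begin{proposition}\label{prop:sample}
Let $\nu$ be a measure. From a program estimating $\nu(1|\sigma)$ at all
$\sigma$ with $\nu(\sigma)>0$, one can compute an index $e$ with $\mu_e=\nu$.
\end{proposition}

\begin{proof}
On input $\sigma$, the machine $T_e$ reads a stream of random bits as a uniform
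number $U\in[0,1]$. It approximates $U$ and $\nu(1|\sigma)$ until the error
intervals are disjoint, and outputs $1$ if $U$ is the smaller and $0$ otherwise.
If $\nu(\sigma)>0$, it outputs each bit $a$ with probability $\nu(a|\sigma)$, so
\eqref{eq:reflective} forces $q_{T_e,\sigma}=\nu(1|\sigma)$. Induction on length
gives $\mu_e(\sigma)=\nu(\sigma)$ for all $\sigma$.
\end{proof}

\begin{proposition}\label{prop:bet}
There is a constant $c$ with the following property. If a program $\pi$
estimates $s:\fs\to[-1,1]$, then for every $\alpha\in\cp$ and every $n$,
\begin{equation}\label{eq:bet}
\sum_{t\leq n}\bigl(4s_t(\alpha_t-p_t)-2s_t^2\bigr)\leq\bigl(K(\pi)+c\bigr)\ln2,
\end{equation}
where $p_t=p(\alpha_{<t})$ and $s_t=s(\alpha_{<t})$.
\end{proposition}

\begin{proof}
For a number $p\in[0,1]$, the function $g(y)=\ln(1-p+pe^y)$ has $g(0)=0$,
$g'(0)=p$, and $g''=g'(1-g')\leq\frac14$. Taylor's theorem gives Hoeffding's
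bound
\begin{equation}\label{eq:hoeffding}
\ln(1-p+pe^{y})\leq py+y^2/8\qquad(y\in\mathbb R).
\end{equation}
Define a measure $\nu$ by
\[
\nu(a|\sigma)=\xi^O(a|\sigma)\,
\frac{e^{4s(\sigma)a}}{1-p(\sigma)+p(\sigma)e^{4s(\sigma)}},
\qquad a\in\{0,1\}.
\]
These two numbers are positive, sum to one, and can be estimated using $\pi$. By
Proposition~\ref{prop:sample}, $\nu\in\M$ and $K(\nu)\leq K(\pi)+c$. Applying
\eqref{eq:hoeffding} with $y=4s_t$, and then \eqref{eq:dominance}, we get
\[
\sum_{t\leq n}\bigl(4s_t(\alpha_t-p_t)-2s_t^2\bigr)
\leq\sum_{t\leq n}\ln\frac{\nu(\alpha_t|\alpha_{<t})}{\xi^O(\alpha_t|\alpha_{<t})}
=\ln\frac{\nu(\alpha_{1:n})}{\xi^O(\alpha_{1:n})}
\leq K(\nu)\ln2.\qedhere
\]
\end{proof}

\subsection{Incomplete Models}\label{sec:main}

The next result is \cite[Theorem~2.6]{Kusum}. As there, $K(l,u)$ denotes the
least prefix complexity of a program that approximates both $l(\sigma)$ and
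$u(\sigma)$ to any requested precision, given $\sigma$.

\begin{theorem}[Kusum]\label{thm:main}
There is a constant $C\geq0$, determined by $\xi^O$ and the coding conventions,
for which the following holds. Let $l,u:\fs\to[0,1]$ be computable with
$l\leq u$, and let $\mu$ be any measure such that
\[
l(\sigma)\mu(\sigma)\leq\mu(\sigma1)\leq u(\sigma)\mu(\sigma)
\qquad(\sigma\in\fs).
\]
Then the distances
$d_t=\dist\bigl(\xi^O(1|\alpha_{<t}),[l(\alpha_{<t}),u(\alpha_{<t})]\bigr)$
satisfy
\[
2\,\E_\mu\Bigl[\sum_{t=1}^\infty d_t^2\Bigr]\leq\bigl(K(l,u)+C\bigr)\ln2,
\]
and $d_t\to0$ with $\mu$-probability one.
\end{theorem}

\begin{proof}
Let $s=\max\{l-p,0\}-\max\{p-u,0\}$, so that $|s_t|=d_t$. This function is
estimated by a program $\pi$ with $K(\pi)\leq K(l,u)+O(1)$. At each history,
$p+s$ is the point of $[l,u]$ nearest to $p$, so it lies between $p$ and any
$r\in[l,u]$. Hence
\begin{equation}\label{eq:between}
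s\,(r-p)\geq s^2\qquad\text{for all }r\in[l,u].
\end{equation}
Under $\mu$, the conditional mean of $\alpha_t$ given $\alpha_{<t}$ is almost
surely such an $r$. The $t$-th term of \eqref{eq:bet} therefore has expectation
at least $4\E_\mu[d_t^2]-2\E_\mu[d_t^2]=2\E_\mu[d_t^2]$. Taking expectations in
\eqref{eq:bet} and letting $n\to\infty$ proves the bound, by monotone
convergence. In particular $\sum_td_t^2$ is almost surely finite, so $d_t\to0$
almost surely.
\end{proof}

\subsection{Selected bits and unbiasedness}\label{sec:cor}

Kusum's results on selected bits \cite[Corollaries~2.7 and~2.8]{Kusum} are the
case of Theorem~\ref{thm:main} in which $l=u$ at the selected histories and
$[l,u]=[0,1]$ elsewhere. For a deterministic rule, one takes $\mu$ to be the
point mass on the observed sequence.

Unbiasedness, from which calibration is deduced in \cite[Section~2.5]{Kusum}, is
proved there with a second family of comparison hypotheses. It too is an
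instance of \eqref{eq:bet}.

\begin{corollary}[Kusum]
Let $w:[0,1]\to[0,1]$ be computable and let $\alpha\in\cp$. Put
$W_n=\sum_{t\leq n}w(p_t)$ and $S_n=\sum_{t\leq n}w(p_t)(\alpha_t-p_t)$. If
$W_n\to\infty$, then $S_n/W_n\to0$.
\end{corollary}

\begin{proof}
For rational $y\in(0,1]$, apply \eqref{eq:bet} to $s=\pm y\,w(p)$. Since
$w^2\leq w$, we obtain $4y|S_n|\leq2y^2W_n+c_y$, with $c_y$ independent of $n$.
Thus $\limsup_n|S_n|/W_n\leq y/2$ for every such $y$.
\end{proof}

\section{Every dominant predictor presents the class}\label{sec:present}

A \emph{name} of a measure $\rho$ is a function
$\varphi:\fs\times\mathbb N\to\mathbb Q$ with
$|\varphi(\sigma,k)-f(\sigma)|\leq2^{-k}$, for some $f:\fs\to[0,1]$ that equals
$\rho(1|\sigma)$ wherever $\rho(\sigma)>0$. Let $H(\rho)$ be the set of measures
$\mu$ for which a single deterministic oracle machine converts every name of
$\rho$ into a name of $\mu$. Kusum \cite[Theorem~3.2]{Kusum} obtains a predictor
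$\widehat\xi^O\in\M$ with $\widehat\xi^O\geq\frac13\xi^O$ and
$H(\widehat\xi^O)=\M$ by writing the hypotheses into selected forecasts. That
paper leaves open whether $H(\xi^O)=\M$, and whether this equality can fail for
a dominant member of the class.

We show that it cannot fail, so one may take $\widehat\xi^O=\xi^O$. We do not
claim that the argument is shorter than the coding construction. It adapts the
classical proof that isolated points of effectively closed subsets of Cantor
space are computable (see \cite{DH}).

\begin{theorem}
If $\rho\in\M$ multiplicatively dominates every member of $\M$, then
$H(\rho)=\M$.
\end{theorem}

\begin{proof}
Like $\xi^O$, the measure $\rho$ is positive on all strings and its forecasts
can be estimated. For $H(\rho)\subseteq\M$ we argue as in
\cite[Proposition~2.3]{Kusum}. Given $\mu\in H(\rho)$, run the converting
machine, answering each new request by an estimate and each repeated request as
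before. Almost surely the answers extend to a name of $\rho$. This estimates
$\mu(1|\sigma)$ wherever $\mu(\sigma)>0$, so $\mu\in\M$ by
Proposition~\ref{prop:sample}.

For the converse, list the numbers $q_{T_e,\sigma}$, in an effective order of
the pairs $(e,\sigma)$, as one point $\theta\in[0,1]^{\mathbb N}$. It suffices
to compute $\theta$ from an arbitrary name of $\rho$. Partition the bit
positions computably into infinite sets $N_0,N_1,\dots$. For
$x\in[0,1]^{\mathbb N}$, let $\beta_x$ be the law of independent bits having
mean $x_i$ on $N_i$. Proposition~\ref{prop:sample} gives $\beta_\theta\in\M$, so
for some rational $b>0$ the point $\theta$ belongs to
\[
Z=\{x:\rho(\sigma)\geq b\,\beta_x(\sigma)\text{ for all }\sigma\in\fs\}.
\]

The set $Z$ is finite. Indeed, let $E_x$ be the event that, for every $i$, the
frequency of ones along $N_i$ tends to $x_i$. These events are disjoint, and
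$\beta_x(E_x)=1$ by the strong law of large numbers. For $x\in Z$, the
inequality $\rho\geq b\beta_x$ extends from cylinders to Borel sets, so
$\rho(E_x)\geq b$. Thus $|Z|\leq1/b$. We can therefore fix a box $B$ with
$Z\cap B=\{\theta\}$, where a box is a product of closed rational subintervals
of $[0,1]$, all but finitely many equal to $[0,1]$. The finite data $b$ and $B$
are built into our machine.

Put
\[
h_n(x)=\max_{|\sigma|\leq n}\bigl(b\,\beta_x(\sigma)-\rho(\sigma)\bigr).
\]
This is a maximum of finitely many polynomials whose coefficients are computable
from the name, so its minimum over any box is computable from the name. To
approximate $\theta_i$ within $2^{-k}$, search in parallel over rationals $z$
and integers $n$ until it is verified that $h_n>0$ throughout
\[
D_z=\{x\in B:|x_i-z|\geq2^{-k}\},
\]
which is a union of at most two boxes, and output $z$. The output is correct,
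since $h_n(\theta)\leq0$ implies $\theta\notin D_z$. The search also ends. If
$|\theta_i-z|<2^{-k}$, then the compact set $D_z$ misses $Z$. It is therefore
covered by the increasing open sets $\{h_n>0\}$, and hence by one of them.
\end{proof}

\section{Appendix}

The finite-horizon extension in \cite[Theorem~4.1]{Kusum} has the bound below
with an additional $\lceil\log_2m\rceil$ inside the parentheses. We use the same
division of time into $m$ families of blocks. Tilting takes the place of
projection, and averaging the $m$ hypotheses saves the cost of naming one of
them.

\begin{theorem}[Finite-horizon prediction]
There is a constant $C\geq0$, determined by $\xi^O$ and the coding conventions,
for which the following holds. Let $m\geq1$, let the sets
$A_\sigma\subseteq\{0,1\}^m$ be decidable uniformly in $\sigma$, and let
$l,u:\fs\to[0,1]$ be computable with $l\leq u$. Suppose that
$\sum_{\tau\in A_\sigma}\mu(\tau|\sigma)\in[l(\sigma),u(\sigma)]$ whenever
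$\mu(\sigma)>0$. Put $P(\sigma)=\sum_{\tau\in A_\sigma}\xi^O(\tau|\sigma)$ and
$d_t=\dist\bigl(P(\alpha_{<t}),[l(\alpha_{<t}),u(\alpha_{<t})]\bigr)$. Then
\[
2\,\E_\mu\Bigl[\sum_{t=1}^\infty d_t^2\Bigr]
\leq m\bigl(K(m,A,l,u)+C\bigr)\ln2,
\]
where $K(m,A,l,u)$ is the least prefix complexity of a joint program for these
data. In particular, $d_t\to0$ with $\mu$-probability one.
\end{theorem}

\begin{proof}
Let $s=\max\{l-P,0\}-\max\{P-u,0\}$, and for $\tau\in\{0,1\}^m$ put
\[
F(\sigma,\tau)=
\frac{\exp\bigl(4s(\sigma)\mathbf 1[\tau\in A_\sigma]\bigr)}
{1-P(\sigma)+P(\sigma)e^{4s(\sigma)}}.
\]
Then $\sum_\tau\xi^O(\tau|\sigma)F(\sigma,\tau)=1$. Also $F\geq e^{-4}$, because
the numerator and denominator both lie between $1$ and $e^{4s(\sigma)}$. For
$0\leq j<m$, let $\nu_j$ draw its first $j$ bits from $\xi^O$ and then
repeatedly extend the history $\sigma$ by a block $\tau$ with probability
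$\xi^O(\tau|\sigma)F(\sigma,\tau)$. Let $\nu=\frac1m\sum_j\nu_j$. Each
$\nu(\sigma)$ is positive and is a finite sum of products of quantities that we
can estimate. So $\nu(1|\sigma)$ can be estimated, uniformly in the data, and
Proposition~\ref{prop:sample} gives $K(\nu)\leq K(m,A,l,u)+O(1)$.

Write $x=\alpha_{1:n+m-1}$ and $F_t=F(\alpha_{<t},\alpha_{t:t+m-1})$. The ratio
$\nu_j(x)/\xi^O(x)$ is the product of the $F_t$ with $t\leq n$ and
$t\equiv j+1\pmod m$, times at most one factor from an unfinished block. That
factor is an average of values of $F$, so it is at least $e^{-4}$. By
\eqref{eq:dominance} and the inequality of arithmetic and geometric means,
\[
K(\nu)\ln2\geq\ln\frac{\nu(x)}{\xi^O(x)}
\geq\frac1m\sum_{j=0}^{m-1}\ln\frac{\nu_j(x)}{\xi^O(x)}
\geq\frac1m\sum_{t\leq n}\ln F_t-4.
\]
As in the proof of Theorem~\ref{thm:main}, \eqref{eq:hoeffding} and
\eqref{eq:between} give $\E_\mu[\ln F_t]\geq2\E_\mu[d_t^2]$, now with $P$ in
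place of $p$ and $\mathbf 1[\alpha_{t:t+m-1}\in A_{\alpha_{<t}}]$ in place of
$\alpha_t$. Take expectations, let $n\to\infty$, and absorb $4/\ln2$ into $C$.
\end{proof}

\end{document}
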